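# High-breakdown, efficient and locally minimax partial frontiers under a regularly varying tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia and Gijbels (2011) proved that one outlier breaks down the empirical order-$m$ frontier, while the order-$\alpha$ frontier tolerates a fraction of about $1-\alpha$ of the comparable production units. At a fixed input level, we modify both estimators by winsorizing the outputs at a data-driven point. For all $m\ge1$ and $\alpha\ge1/2$, the full frontier included, the new estimators break down only when half of the comparable units are replaced.

Suppose that the conditional output distribution has interval support, a positive median and a regularly varying tail of unknown index at the frontier. On clean data the new estimators then equal the classical ones with probability tending to one. Now let an unknown number $k$ of the $n$ observations be replaced, with $k$ below a prescribed bound $o(n)$. The order-$m$ estimator attains the local asymptotic minimax absolute risk, with its exact constant, if $m(k+\log^2n)=o(n)$. It attains the minimax rate for every $m$ if $k\ge\log^2n$. For fixed $m$, we also find how many outliers can be absorbed in this way without loss of efficiency: any prescribed $o(n)$ under the tail condition, and only $O(\sqrt n)$ without it.

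*JEL classification:* C13; C14; D20

*Key words:* breakdown point, contamination, minimax risk, partial frontiers, winsorization.

## 1 Introduction

Let $Z=\{(X_i,Y_i),\,i=1,\dots,n\}$ be independent observations of an input vector $X\in\mathbb R^p_+$ and an output $Y\in\mathbb R_+$. Put $F_X(x)=\mathbb P(X\le x)$ and $F(y|x)=\mathbb P(Y\le y\,|\,X\le x)$. The production frontier $\varphi(x)$ is the right endpoint of $F(\cdot|x)$. We call the units with $X_i\le x$ *comparable*. Their number is denoted by $N$, and the empirical distribution function of their outputs by $\hat F_n(\cdot|x)$. Their largest output $\hat\varphi_n(x)$ is the Free Disposal Hull estimator of Deprins et al (1984).

Since a single observation determines $\hat\varphi_n(x)$, partial frontiers are often used instead. Cazals et al (2002) and Aragon et al (2005) proposed, respectively,

$$\xi_m(x)=\int_0^{\varphi(x)}\{1-F^m(y|x)\}\,dy,\qquad q_\alpha(x)=\inf\{y\ge0:F(y|x)\ge\alpha\},$$

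for integers $m\ge1$ and $\alpha\in\,]0,1]$. Their plug-in estimators are denoted by $\hat\xi_m$ and $\hat q_\alpha$. We set $\xi_\infty=\varphi$, $\hat\xi_\infty=\hat\varphi_n$ and $\xi_0=\hat\xi_0=0$.

Daouia and Ruiz-Gazen (2006) studied the influence functions of these estimators. Daouia and Gijbels (2011, Theorems 2.1 and 2.2) obtained their replacement breakdown points,

$$RB(\hat\xi_m,Z)=\frac1n,\qquad RB(\hat q_\alpha,Z)=\frac{\lfloor(1-\alpha)N\rfloor+1}{n}.\tag{1.1}$$

Their simulations show $\hat\xi_m$ to be the more efficient of the two. The practitioner thus seems to face a choice between efficiency and robustness. Moreover, the protection offered by $\hat q_\alpha$ disappears as $\alpha\to1$.

Later proposals include bias-corrected order-$m$ frontiers (Daouia et al 2012), an unconditional version of the order-$m$ frontier (Daouia et al 2021), and combinations of extreme quantiles that resist a few outliers (Liu et al 2017). Outside frontier analysis, estimators that are rate-optimal under arbitrary replacements are known for the mean (Lugosi and Mendelson 2021, Oliveira et al 2025) and for the expected shortfall (Bartl and Eckstein 2024). Their tuning depends on the number of outliers to be tolerated. We know of no earlier result that gives the minimax risk for $\xi_m(x)$ under replacements.

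In this paper we keep the targets $\xi_m(x)$ and $q_\alpha(x)$ and improve on (1.1) at no asymptotic cost in efficiency.

In Section 2 we construct estimators with breakdown point $(\lfloor N/2\rfloor+1)/n$ for all $m\le\infty$ and $\alpha\ge1/2$. A large breakdown point only says that the error stays finite, so we also bound the error. Under the usual extreme-value condition and mild conditions on the support, the new estimators coincide with the classical ones on clean data, with high probability. Under a small fraction of replacements they stay close to an oracle that knows $\varphi(x)$ (Theorem 2.2). Section 3 derives a rule for flagging outliers.

Section 4 concerns optimality under the same conditions. With $k$ replaced points and $m(k+\log^2n)=o(n)$, the local asymptotic minimax absolute risk for $\xi_m(x)$ is

$$\sqrt{\frac2\pi}\,\frac{\sigma(x,m)}{\sqrt n}+\frac{km\{\varphi(x)-\xi_{m-1}(x)\}}{nF_X(x)},$$

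where $\sigma^2(x,m)$ is the asymptotic variance of $\hat\xi_m$. Our estimator attains this risk without knowing the tail index, and it needs only an upper bound $o(n)$ on $k$. We then treat larger orders, and show that neither the bound $o(n)$ nor the tail condition can be dropped. Section 5 gives an example and Section 6 concludes. All proofs are in the Appendix.

## 2 Robustness

The input level $x$ is fixed from now on. Let $\mathcal B_k(Z)$ be the set of samples that differ from $Z$ in at most $k$ points. Inputs as well as outputs may be changed. The breakdown point of Donoho and Huber (1983) and its two-sided version are

$$RB(T,Z)=\min\Big\{\frac kn:\sup_{Z'\in\mathcal B_k(Z)}|T(Z')|=\infty\Big\},\qquad RB_\pm(T,Z)=\min\Big\{\frac kn:\sup_{Z'\in\mathcal B_k(Z)}|\log T(Z')|=\infty\Big\}.$$

The second one also counts a collapse of the estimated frontier to zero as a breakdown.

Let $Y_{[1]}\ge\dots\ge Y_{[N]}$ be the comparable outputs, with $Y_{[j]}=0$ for $j>N$. Their median is $M=\hat q_{1/2}=Y_{[\lfloor N/2\rfloor+1]}$. Put $\Delta_j=Y_{[j]}-Y_{[2j]}$ and

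$$c_j=Y_{[j]}+\frac{2\Delta_j^2}{\Delta_{2j}-\Delta_j}\quad\text{if }4j\le N\text{ and }\Delta_{2j}>\Delta_j,\qquad c_j=+\infty\quad\text{otherwise}.$$

Given integers $1\le r\le J$ and a real number $\Lambda\ge1$, define

$$\hat c=\min\{\Lambda M,\ c_r,\ c_{r+1},\dots,c_J\}.$$

Our estimators are the classical ones computed from the winsorized outputs $Y_i\wedge\hat c$:

$$\xi^*_m=\int_0^{\hat c}\{1-\hat F_n^m(y|x)\}\,dy,\qquad q^*_\alpha=\hat q_\alpha\wedge\hat c,\qquad \xi^*_\infty=q^*_1=\hat\varphi_n\wedge\hat c.\tag{2.1}$$

All estimators are set to $0$ when $N=0$.

Without the factor 2, $c_j$ is the endpoint estimator of Dekkers and de Haan (1989). It is built on the spacings of Pickands (1975) and was applied to frontiers by Daouia et al (2010). The factor 2 turns it into an upper bound for $\varphi(x)$ when $j$ is large compared with the number of outliers. Minimizing over $j$ then selects the right scale, in the spirit of Lepski (1990) and Jain et al (2022). Data-driven cut-offs were used by Gervini and Yohai (2002) to reconcile breakdown and efficiency in regression, and by Bhattacharya et al (2019) for the Hill estimator.

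**Theorem 2.1.** *Suppose that $N\ge1$ and that the comparable outputs are positive. Let $T=\xi^*_m$ with $1\le m\le\infty$, or $T=q^*_\alpha$ with $1/2\le\alpha\le1$. For any choice of $(r,J,\Lambda)$,*

$$RB(T,Z)=\frac{\lfloor N/2\rfloor+1}{n},\qquad RB_\pm(T,Z)=\frac{\lceil N/2\rceil}{n}.$$

*No estimator that is scale equivariant in the output and depends only on the comparable units has a larger $RB_\pm$.*

**Remark 2.1.** The dependence on $N$ can be removed by using the other units. Suppose that all outputs are positive, and let $\bar M$ be the median of all $n$ of them. The projection of $T$ on $[\bar M/\Lambda,\Lambda\bar M]$ has $RB_\pm=\lceil n/2\rceil/n$ for every $x$, by the same proof. This shows that a high breakdown point is easy to obtain. The harder question is the size of the error before breakdown.

Let $\mathcal P$ be the set of laws of $(X,Y)$ such that $F_X(x)>0$, the support of $F(\cdot|x)$ is a bounded interval $[0,\varphi(x)]$, and $q_{1/2}(x)>0$. Let $\mathcal P_{\rm reg}$ be the subset on which

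$$1-F(y|x)=\ell\big(\{\varphi(x)-y\}^{-1}\big)\,\{\varphi(x)-y\}^{\rho}\quad\text{as }y\uparrow\varphi(x),\tag{2.2}$$

for some $\rho>0$ and some slowly varying function $\ell$. This is condition (4.4) of Daouia and Gijbels (2011). We need neither a density nor a second-order condition.

For $P\in\mathcal P$ put $\nu=nF_X(x)$ and

$$D(u)=\varphi(x)-q_{1-u}(x)\quad(0\le u<1),\qquad D(u)=\varphi(x)\quad(u\ge1).$$

The function $D$ is continuous and nondecreasing. Under (2.2) it is regularly varying at $0$ with index $1/\rho$. Write $D_Q$ for the same function under another law $Q$. For $0<\eta\le1/2$, define the neighborhood

$$\mathcal N_\eta(P)=\{Q\in\mathcal P:\ Q(X\le x)=F_X(x),\ |D_Q-D|\le\eta D\}.$$

Finally, let $\xi^\circ_m$ be the *oracle* obtained from (2.1) by replacing $\hat c$ with the true frontier of the sampled law.

**Theorem 2.2.** *For each $P\in\mathcal P_{\rm reg}$ there are positive constants $\eta_0,u_0,\theta,c,C$ with the following property. Suppose that*

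$$J\le u_0\nu,\qquad\Lambda\ge2\varphi(x)/q_{1/2}(x),\tag{2.3}$$

*where the right-hand sides refer to $P$. Let $Z$ be drawn from any $Q\in\mathcal N_{\eta_0}(P)$. With probability at least $1-Ce^{-cr}$, the following hold simultaneously for all $0\le k\le\theta J$, $Z'\in\mathcal B_k(Z)$, $1\le m\le\infty$ and $\alpha\in\,]0,1]$. Here $w=(k\vee r)/\nu$ and $\infty\cdot0=0$.*

*(i) $\xi^*_m(Z)=\hat\xi_m(Z)$ and $q^*_\alpha(Z)=\hat q_\alpha(Z)$.*

*(ii) $|\xi^*_m(Z')-\xi^\circ_m(Z')|\le C\min\{1,mk/\nu\}\,D(w)$.*

*(iii) $|\xi^*_m(Z')-\hat\xi_m(Z)|\le C\min\{1,mk/\nu\}\,D(w\vee m^{-1})$.*

*(iv) If $(1-\alpha)\nu\ge2k/\theta$, then $q^*_\alpha(Z')=\hat q_\alpha(Z')$. Otherwise $q^*_\alpha(Z')$ is within $CD(w)$ of the order-$\alpha$ frontier of $Q$.*

The bounds involve the actual number $k$ of outliers, and not the ceiling $\theta J$. Part (iv) leaves $\hat q_\alpha$ unchanged when it is far from breakdown, and repairs it otherwise.

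**Remark 2.2.** The tuning need not depend on $P$. Given any sequence $K_n=o(n)$, take

$$r=\lceil\log^2n\rceil,\qquad J=r+\big\lceil\sqrt{n(K_n+1)}\,\big\rceil,\qquad\Lambda=\log n.\tag{2.4}$$

For every $P\in\mathcal P_{\rm reg}$ and all large $n$, condition (2.3) holds and $K_n\le\theta J$. By the Borel–Cantelli lemma, (i) holds almost surely for all large $n$. Hence every limit law and every law of the iterated logarithm satisfied under $P$ by $\hat\xi_m$, $\hat q_\alpha$ or $\hat\varphi_n$, with fixed or varying orders, carries over to (2.1). If prior information allows one to take $J$ proportional to $n$ in (2.3), the theorem covers a fixed positive fraction of outliers.

## 3 Detection of anomalous data

Say that a comparable unit is *flagged* if its output exceeds $\hat c$. This rule needs no iterative deletion, because an outlier far above the frontier cannot be masked by the others.

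**Proposition 3.1.** *Under the conditions and on the event of Theorem 2.2, let $k\le\theta J$ and $Z'\in\mathcal B_k(Z)$. Every comparable unit of $Z'$ that exceeds the true frontier by more than $CD(w)$ is flagged. At most $k/\theta$ units are flagged. If $k\le\theta r$, no uncontaminated unit is flagged.*

## 4 Asymptotic properties

Fix $P\in\mathcal P_{\rm reg}$ and let $m=m_n$ and $k=k_n$. The risk of a Borel estimator $T$ is

$$R_{n,\eta}(T)=\sup_{Q\in\mathcal N_\eta(P)}\mathbb E_Q\Big[1\wedge\sup_{Z'\in\mathcal B_k(Z)}|T(Z')-\xi_m(Q)|\Big],$$

where $\xi_m(Q)$ is the order-$m$ frontier of $Q$ at $x$. The inner supremum, which is universally measurable, allows the replacements to depend on the data. The truncation at 1 is needed because $N<2k$ may have positive probability. For $k\ge1$, the classical estimator has the worst possible risk, $R_{n,\eta}(\hat\xi_m)=1$.

With all quantities computed under $P$, put

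$$\sigma^2(x,m)=\frac{m^2}{F_X(x)}\int_0^{\varphi(x)}\!\!\int_0^{\varphi(x)}[F(y|x)F(z|x)]^{m-1}\{F(y\wedge z|x)-F(y|x)F(z|x)\}\,dy\,dz,$$

$$s_n=\frac{\sigma(x,m)}{\sqrt n},\qquad b_n=\frac{km\{\varphi(x)-\xi_{m-1}(x)\}}{\nu},\qquad A_n=\sqrt{2/\pi}\;s_n+b_n.$$

For the upper bounds we assume that

$$r/\log n\to\infty,\quad\text{and for all large }n,\ (2.3)\text{ holds and }k\le\theta J.\tag{4.1}$$

The tuning (2.4) satisfies (4.1) whenever $k\le K_n$. In the lower bounds, $T$ may depend on $P$, $\eta$ and $k$.

**Theorem 4.1.** *Let $P\in\mathcal P_{\rm reg}$.*

*(i) If $m(k+1)/n\to0$, then $\liminf_n\inf_TR_{n,\eta}(T)/A_n\ge1$ for every $\eta$.*

*(ii) If (4.1) holds and $m(k+r)/n\to0$, then $\limsup_nR_{n,\eta}(\xi^*_m)/A_n\le1+C\eta$ for $\eta\le\eta_0$, where $C$ depends only on $P$.*

Letting $\eta\downarrow0$ identifies $A_n$ as the local asymptotic minimax risk.

**Remark 4.1.** By Lemma B.1, $b_n/s_n\asymp k\sqrt{m/n}$. In the setting of (ii), therefore, $o(\sqrt{n/m})$ outliers have no first-order effect on the risk of $\xi^*_m$, and no estimator tolerates more. For fixed $m$, this is the scale of the shrinking neighborhoods of Rieder (1994). Theorem 4.1 also covers much larger values of $k$.

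The next result gives the rate for all orders, including the full frontier. Put

$$\varrho_n=\min\Big\{1,\ \sqrt{\frac m\nu}+\frac{mk}\nu\Big\}\;D\Big(\frac1m\vee\frac{k+1}\nu\Big).$$

**Theorem 4.2.** *Let $P\in\mathcal P_{\rm reg}$, $1\le m\le\infty$ and $0\le k\le\nu$.*

*(i) For every $\eta$, $\liminf_n\inf_TR_{n,\eta}(T)/\varrho_n>0$.*

*(ii) Suppose that (4.1) holds, and that for each $n$ we have $k=0$, or $k\ge r$, or $m\le\nu/r$. Then $R_{n,\eta_0}(\xi^*_m)=O(\varrho_n)$.*

In the remaining case, $0<k<r$ and $m>\nu/r$, the proof gives only the upper bound $O(D(r/\nu))$. With the tuning (2.4), this is within a power of $\log n$ of $\varrho_n$.

We finally ask how many outliers can be handled in this optimal way. Fix $m<\infty$ and integers $0\le K_n\le n$. Say that a sequence of estimators $T_n$ *absorbs $K_n$ outliers at $P$* if, under $P$ and for every sequence $0\le k\le K_n$,

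$$\sup_{Z'\in\mathcal B_k(Z)}|T_n(Z')-\hat\xi_m(Z)|\le b_n+o_p(k/n+n^{-1/2}).\tag{4.2}$$

For $k=0$, this says that $T_n$ is as efficient as $\hat\xi_m$. For other $k$, it says that the bias is at most the minimax bias $b_n$, to first order.

**Theorem 4.3.** *Let $m<\infty$ be fixed.*

*(i) Some sequence of estimators absorbs $K_n$ outliers at every $P\in\mathcal P_{\rm reg}$ if and only if $K_n=o(n)$. In that case $\xi^*_m$ with the tuning (2.4) does so.*

*(ii) Some sequence of estimators absorbs $K_n$ outliers at every $P\in\mathcal P$ if and only if $K_n=O(\sqrt n)$.*

## 5 Illustration

Consider the Cobb–Douglas model used by Daouia and Gijbels (2011). For $0<x\le1$ it has $F_X(x)=x$ and $F(y|x)=3t^2-2t^3$, where $t=y/\sqrt x\in[0,1]$. Thus $\rho=2$ and $D(u)\sim\sqrt{xu/3}$, and the condition on $\Lambda$ in (2.3) reads $\Lambda\ge4$.

Direct integration gives $\sigma^2(x,2)=2227/40425$ and $\xi_1(x)=\sqrt x/2$. For $k=o(n)$, the local minimax risk for $\xi_2(x)$ is therefore

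$$A_n\approx\frac{0.187}{\sqrt n}+\frac{k}{n\sqrt x}.$$

For the full frontier and $\log^2n\le k=o(n)$, the minimax rate is $\sqrt{k/n}$.

Table 1 of that paper lists the breakdown points of several quantile frontiers, including the median, for one sample of size 105. Combining it with Theorem 2.1 gives the number of replacements needed for breakdown in that sample.

| $x$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\hat\xi_m$, any $m$ | 1 | 1 | 1 | 1 | 1 |
| $\hat q_\alpha$, $\alpha=2^{-1/25}$ | 1 | 1 | 2 | 2 | 3 |
| $\xi^*_m$ and $q^*_\alpha$, any $m$, any $\alpha\ge1/2$ | 5 | 15 | 26 | 37 | 49 |

## 6 Conclusions

The small breakdown points in (1.1) can be avoided without changing the partial frontiers being estimated. On $\mathcal P_{\rm reg}$, one winsorization point gives both families the breakdown point of the median and preserves their asymptotic behavior on clean data. It also makes the order-$m$ estimator locally minimax, in the ranges of Theorems 4.1 and 4.2.

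Our results are pointwise in $x$. The constants of Theorem 2.2 have not been optimized, and we have not studied the choice of $(r,J,\Lambda)$ in small samples. When $mk/n$ does not tend to zero, we obtain rates only, and the exact constant remains open.

## Appendix: lemmas and proofs

We drop $x$ from the notation and write $\hat F$ for $\hat F_n(\cdot|x)$. A prime marks a quantity computed from $Z'$. Unless stated otherwise, $F$, $S=1-F$, $\varphi$ and $\xi_m$ refer to the sampled law $Q$, while $D$ refers to the central law $P$. We put $\gamma=1/\rho$. The constants $c,C>0$ depend only on $P$ and may change from line to line.

After enlarging the probability space, we may assume that $Y_i=\varphi-D_Q(U_i)$ on $\{X_i\le x\}$. Here the triples $(X_i,Y_i,U_i)$ are i.i.d., and $U_i$ is uniform on $]0,1[$ given $X_i\le x$. For a comparable unit, $Y_i>y$ if and only if $U_i<S(y)$.

### A Robustness

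**Lemma A.1.** *Let $Z'\in\mathcal B_k(Z)$ with $k<N$. Then $|N'-N|\le k$ and $\sup_y|\hat F'(y)-\hat F(y)|\le k/N$. Moreover, $Y'_{[j]}\ge Y_{[j+k]}$ for $j\ge1$, and $Y'_{[j]}\le Y_{[j-k]}$ for $j>k$.*

**Proof** The two sets of comparable units share $t\ge N-k$ points, and each has at most $k$ other points. This gives the claims on $N'$ and on the order statistics. Both empirical measures dominate the measure with mass $1/(N\vee N')$ at each shared point. Its total mass is at least $t/(t+k)\ge1-k/N$. □

**Proof of Theorem 2.1** Consider any sample with $N\ge1$. Every finite $c_j$ satisfies $c_j\ge Y_{[j]}\ge M$, so $M\le\hat c\le\Lambda M$. Also $\hat F(y)<1/2$ for $y<M$. Hence

$$M/2\le T\le\Lambda M.$$

If $k\le N/2$, Lemma A.1 gives $\hat F'(Y_{[1]})\ge1/2$, so $T(Z')\le\Lambda Y_{[1]}$. Replacing $\lfloor N/2\rfloor+1$ comparable outputs by a large value $t$ gives $M'=t$. This proves the formula for $RB$.

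If $k<N/2$, the original units form a strict majority of the comparable units of $Z'$. So $Y_{[N]}\le M'\le Y_{[1]}$, and $RB_\pm\ge\lceil N/2\rceil/n$.

For the reverse inequality we use the usual equivariance argument (see Davies and Gather 2005). Let $T$ be any scale equivariant estimator that depends only on the comparable units, as ours do. Put $k=\lceil N/2\rceil$. Obtain $Z^t$ by multiplying $k$ comparable outputs by $t$, and $Z_t$ by dividing the other $N-k$ by $t$. Both samples belong to $\mathcal B_k(Z)$, and $T(Z^t)=tT(Z_t)$. Letting $t\to\infty$ shows that $|\log T|$ is unbounded on $\mathcal B_k(Z)$. □

**Lemma A.2.** *Let $P\in\mathcal P_{\rm reg}$. For $t\ge1$,*

$$D(tu)\le Ct^{2\gamma}D(u)\quad(u>0),\qquad D(tu)\ge c\,t^{\gamma/2}D(u)\quad(0<tu\le1).\tag{A.1}$$

*Also $\sup_{u>0}|D(tu)/D(u)-1|\to0$ as $t\to1$. For $Q\in\mathcal N_{1/2}(P)$, the image under $S$ of Lebesgue measure on $[0,\varphi[$ is $dD_Q$. For $a\ge0$, $b>0$ and $m\ge1$,*

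$$\int_0^\varphi S^ae^{-bmS}\,dy\le C_{a,b}\,m^{-a}D(1/m).\tag{A.2}$$

**Proof** The function $D$ is positive and continuous on $]0,\infty[$, constant on $[1,\infty[$, and regularly varying at $0$ with index $\gamma$. So (A.1) follows from Potter's bounds (Bingham et al 1987, Theorems 1.5.6 and 1.5.12). The second claim follows from monotonicity and regular variation near $0$, and from uniform continuity elsewhere.

For $0<u<1$, we have $S(y)\le u$ if and only if $y\ge\varphi-D_Q(u)$. This identifies the image measure. Splitting the integral over the sets $\{(i-1)/m<S\le i/m\}$ bounds it by $\sum_{i\ge1}(i/m)^ae^{-b(i-1)}D_Q(i/m)$. Now apply (A.1). □

By (A.1), we may fix $\kappa\in\,]0,1[$ such that $D(\kappa u)\le D(u)/2$ for all $u\le1$.

Let $G(u)=\#\{i:X_i\le x,\ U_i\le u\}$, a binomial variable with mean $\nu u$. Define the event

$$E=\big\{|G(u)-\nu u|\le\theta\nu u\ \text{ for all }u\in[r/(4\nu),1]\big\}.$$

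**Lemma A.3.** *The constants $\theta,\eta_0,u_0\in\,]0,1/8]$ can be chosen so that, under the conditions of Theorem 2.2, $\mathbb P(E^c)\le Ce^{-cr}$ and the following hold on $E$ for all $k\le\theta J$ and $Z'\in\mathcal B_k(Z)$:*

*(a) either $\hat c'\ge\varphi$, or $\hat c'\ge Y'_{[j]}$ for some $j$ with $r\le j<k/\theta$;*

*(b) $|\hat c'-\varphi|\le CD(w)$;*

*(c) at most $k/\theta$ comparable outputs of $Z'$ exceed $\hat c'\wedge\varphi$.*

**Proof** Consider the points $u=(1+\theta/3)^{-l}$, $l=0,1,\dots$, with $u\ge r/(8\nu)$. By monotonicity of $G$, the event $E$ holds if $|G(u)-\nu u|\le\theta\nu u/3$ at each of them. By Chernoff's inequality, each such bound fails with probability at most $2\exp(-\theta^2\nu u/27)$. The numbers $\nu u\ge r/8$ form a geometric progression, so these probabilities sum to at most $Ce^{-cr}$.

We now work on $E$. Since $J\le\nu/8$ and $k\le\nu/64$, both $N$ and $N'$ lie in $[\nu/2,2\nu]$. Moreover $4J\le N'$ and $4J+k\le N$. Inverting the bounds on $G$ gives

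$$D_Q\Big(\frac{i}{(1+\theta)\nu}\Big)\le\varphi-Y_{[i]}\le D_Q\Big(\frac{i}{(1-\theta)\nu}\Big),\qquad r/2\le i\le N.\tag{A.3}$$

The upper bound also holds for $i>N$, where both sides equal $\varphi$. Put $\lambda=(1+\theta)/(1-\theta)$.

*The terms $c'_j$.* The function

$$\Psi(d_1,d_2,d_4)=-d_1+\frac{2(d_2-d_1)^2}{d_4-2d_2+d_1}$$

is homogeneous of degree one. At $(1,2^\gamma,4^\gamma)$ its denominator is $(2^\gamma-1)^2>0$ and its value is 1. Hence there is $\delta\in\,]0,1[$ with the following property. If $d>0$ and $|d_i/(i^\gamma d)-1|\le\delta$ for $i=1,2,4$, then the denominator is positive and $0\le\Psi\le2d$.

Let $j^*=r\vee\lceil k/\theta\rceil$, which is at most $J$. For $j^*\le j\le J$ put $d_i=\varphi-Y'_{[ij]}$. Since $k\le\theta j$, Lemma A.1 and (A.3) give

$$(1-\eta_0)D(\lambda^{-1}ij/\nu)\le d_i\le(1+\eta_0)D(\lambda ij/\nu),\qquad i=1,2,4.$$

Take $\theta$ and $\eta_0$ small, and then $u_0$ small. By regular variation, the property above applies with $d=D(j/\nu)$. As $c'_j-\varphi=\Psi(d_1,d_2,d_4)$, we obtain

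$$\varphi\le c'_j\le\varphi+2D(j/\nu),\qquad Y'_{[j]}\ge\varphi-2D(j/\nu),\qquad j^*\le j\le J.\tag{A.4}$$

*The term $\Lambda M'$.* Let $\varphi_P$ and $q_P$ be the frontier and the median under $P$. For $u_1>1/2$ close to $1/2$ and $\eta_0$ small,

$$\varphi-D_Q(u_1)\ge(1-\eta_0)\varphi_P-(1+\eta_0)D(u_1)\ge\tfrac34q_P.$$

When choosing $\theta$ and $u_0$, require also that $u_1/\lambda-2u_0>1/2$. For $y<\varphi-D_Q(u_1)$, Lemma A.1 then gives $1-\hat F'(y)\ge\{G(u_1)-k\}/N>1/2$. Thus $M'\ge\frac34q_P$, and $\Lambda M'\ge\frac32\varphi_P\ge\varphi$.

Consequently, $\hat c'<\varphi$ is possible only if $\hat c'=c'_j\ge Y'_{[j]}$ for some $r\le j<j^*$. Such an index satisfies $j<k/\theta$, which proves (a). In that case $\hat c'\ge Y'_{[j^*]}$, and in all cases $\hat c'\le c'_{j^*}$. So (A.4) gives $|\hat c'-\varphi|\le2D(j^*/\nu)\le CD(w)$, which is (b). At most $k$ comparable outputs of $Z'$ exceed $\varphi$, and fewer than $j$ exceed $Y'_{[j]}$. Hence (a) implies (c). □

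**Proof of Theorem 2.2** We work on $E$. It suffices to treat $m<\infty$ and then let $m\to\infty$.

(i) Lemma A.3(a) with $k=0$ gives $\hat c\ge\varphi\ge\hat\varphi_n$.

(ii) The left side is the integral of $1-(\hat F')^m$ between $\hat c'$ and $\varphi$. By Lemma A.3(b), this interval has length at most $CD(w)$. By Lemma A.3(c), the integrand there is at most $\min\{1,mk/(\theta N')\}$.

(iii) Put $\epsilon=k/N\le2w$ and $V=\min\{1,\hat F+\epsilon\}$. By Lemma A.1, $\hat F\vee\hat F'\le V$ and

$$|\xi^\circ_m(Z')-\hat\xi_m(Z)|\le\int_0^\varphi|(\hat F')^m-\hat F^m|\,dy\le\min\{1,m\epsilon\}\int_0^\varphi V^{m-1}dy.\tag{A.5}$$

If $S(y)>8w$, then $1-\hat F(y)=G(S(y)-)/N\ge S(y)/2$, and so $V(y)\le1-S(y)/4$. By Lemma A.2,

$$\int_0^\varphi V^{m-1}dy\le D_Q(8w)+e^{1/4}\int_0^\varphi e^{-mS/4}dy\le CD(w\vee m^{-1}).\tag{A.6}$$

Combine (A.5) and (A.6) with (ii).

(iv) We have $\hat q_\alpha(Z')=Y'_{[i]}$ with $i=\lfloor(1-\alpha)N'\rfloor+1$. If $(1-\alpha)\nu\ge2k/\theta$, then $i>k/\theta$, and Lemma A.3(c) gives $Y'_{[i]}\le\hat c'$.

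Otherwise $i\le4k/\theta+1$. Then $Y'_{[i]}\ge Y_{[i+k+r]}\ge\varphi-CD(w)$, by Lemma A.1 and (A.3). With Lemma A.3(b), this gives $|q^*_\alpha(Z')-\varphi|\le CD(w)$. The order-$\alpha$ frontier of $Q$ is at distance $D_Q(1-\alpha)\le CD(w)$ from $\varphi$. □

**Proof of Proposition 3.1** The three claims follow from parts (b), (c) and (a) of Lemma A.3, in that order. □

### B Asymptotics

For $m<\infty$ and $0\le v\le1$, define

$$\bar g_Q(v)=m\int_v^1(1-u)^{m-1}dD_Q(u),\qquad g_Q=\bar g_Q-\int_0^1\bar g_Q,\qquad B_Q=\bar g_Q(0)=m(\varphi-\xi_{m-1}).$$

The subscript is omitted when $Q=P$. For a comparable unit,

$$g_Q(U_i)=m\int_0^\varphi F^{m-1}(y)\{\mathbb 1(Y_i>y)-S(y)\}\,dy.$$

Hence $\|g_Q\|_\infty\le B_Q$, $s_n=\|g\|_2/\sqrt\nu$ and $b_n=kB/\nu$, with norms taken on $[0,1]$.

**Lemma B.1.** *Uniformly in $m$, we have $B\asymp mD(1/m)$ and $\|g\|_2\asymp\sqrt m\,D(1/m)$. For $Q\in\mathcal N_\eta(P)$, we have $|B_Q-B|\le\eta B$ and $\|g_Q-g\|_2\le C\eta\|g\|_2$.*

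**Proof** First take $Q=P$. We have $B=m\int F^{m-1}dy$. By Minkowski's inequality, $\|g\|_2\le\|\bar g\|_2\le m\int F^{m-1}S^{1/2}dy$. So the upper bounds follow from (A.2).

The set $I=\{y:\kappa/(2m)<S(y)\le1/(2m)\}$ has length at least $D(1/(2m))/2\ge cD(1/m)$, and $F^m\ge1/2$ on it. This gives the lower bound on $B$. It also gives

$$\|g\|_2^2\ge m^2\iint_{I\times I}F^{m-1}(y)F^{m-1}(z)F(y\wedge z)S(y\vee z)\,dy\,dz\ge c\,mD^2(1/m).$$

Now let $Q\in\mathcal N_\eta(P)$. Integration by parts gives

$$\bar g_Q(v)=-m(1-v)^{m-1}D_Q(v)+\int_{[v,1]}D_Q\,d\mu.$$

Here $d\mu=m(m-1)(1-u)^{m-2}du$ for $m\ge2$, and $\mu$ is the unit mass at 1 for $m=1$. Therefore

$$|\bar g_Q(v)-\bar g(v)|\le\eta\{\bar g(v)+2m(1-v)^{m-1}D(v)\}.$$

Taking $v=0$ gives the claim on $B_Q$. By (A.1), $D(v)\le C(1+mv)^{2\gamma}D(1/m)$. So the term in braces has $L^2$ norm at most $C\sqrt m\,D(1/m)$. Centering does not increase the $L^2$ norm. □

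In particular,

$$s_n\asymp\sqrt{m/\nu}\;D(1/m),\qquad b_n\asymp(mk/\nu)\,D(1/m).\tag{B.1}$$

The next lemma is a standard linearization, stated with the uniformity that we need. For related limit theorems with growing order, see Daouia et al (2012, 2019).

**Lemma B.2.** *For $Q\in\mathcal N_{1/2}(P)$ and $1\le m\le\nu$,*

$$\mathbb E_Q|\hat\xi_m-\xi_m|\le\sqrt{2/\pi}\;\|g_Q\|_2/\sqrt\nu+C(m/\nu)D(1/m).$$

**Proof** Let $\Sigma=\sum_i\mathbb 1(X_i\le x)g_Q(U_i)$, and condition on a value $N\ge\nu/2$. For $m=1$ we have $\hat\xi_m-\xi_m=\Sigma/N$. For $m\ge2$, Taylor's formula gives

$$|\hat\xi_m-\xi_m-\Sigma/N|\le m^2\int_0^\varphi(\hat F-F)^2(F\vee\hat F)^{m-2}dy.$$

The binomial fourth moment gives $\{\mathbb E(\hat F-F)^4\}^{1/2}\le C(S/N+N^{-2})$. With $t=2(m-2)/N\le4$, we also have

$$\mathbb E\hat F^{2(m-2)}\le\mathbb Ee^{-tN(1-\hat F)}\le\exp\{-NS(1-e^{-t})\}\le e^{-2(m-2)S/5}.$$

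By the Cauchy–Schwarz inequality and (A.2), the remainder has conditional mean at most

$$Cm^2\int_0^\varphi(S/N+N^{-2})e^{-mS/5}dy\le C(m/\nu)D(1/m).$$

Since $\mathbb E(|\Sigma|\mid N)\le\sqrt N\|g_Q\|_2$ and $\mathbb E|N-\nu|\le\sqrt\nu$, replacing $\Sigma/N$ by $\Sigma/\nu$ on $\{N\ge\nu/2\}$ costs at most $C\|g_Q\|_2/\nu$ in mean. The event $\{N<\nu/2\}$ has probability at most $e^{-\nu/8}\le CD(1/\nu)/\nu$. On it, $|\hat\xi_m-\xi_m|+|\Sigma|/\nu\le Cm$. Altogether,

$$\mathbb E|\hat\xi_m-\xi_m-\Sigma/\nu|\le C(m/\nu)D(1/m).$$

Let $\Phi$ be the standard normal distribution function. For i.i.d. centered variables $\psi_i$ with variance $\sigma^2$, the distribution function of $\sum_{i\le n}\psi_i/(\sigma\sqrt n)$ is within $\mathbb E|\psi_1|^3/(\sigma^3\sqrt n)$ of $\Phi$ in $L^1(\mathbb R)$ (Goldstein 2010). Hence $\mathbb E|\Sigma|\le\sqrt{2\nu/\pi}\,\|g_Q\|_2+B_Q$, and Lemma B.1 ends the proof. □

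**Proof of Theorem 4.1(i)** By passing to subsequences, we may assume that $k$ is bounded or that $k\to\infty$. Fix an integer $L\ge1$ and $\delta\in\,]0,1/2[$. The $O$ and $o$ terms below may depend on $L$ and $\delta$, but not on $T$.

*Step 1: a two-parameter family.* Put

$$\chi=\frac m\delta\,\mathbb 1_{]0,\delta/m[}-\frac1\delta\,\mathbb 1_{]1-\delta,1[},\qquad\tau=\frac{(1-\delta)k}{\nu},\qquad f_{h,l}=1+\frac{h\,g}{\sqrt\nu\,\|g\|_2}+l\tau\chi,$$

for $|h|\le L$ and $l=0,\dots,L+1$. By Lemma B.1,

$$\zeta:=\sup_{h,l}\|f_{h,l}-1\|_\infty=O(\sqrt{m/\nu}+mk/\nu)\to0.$$

So the $f_{h,l}$ are densities on $[0,1]$ for large $n$. Obtain $P_{h,l}$ by reweighting the law of $(X,Y,U)$ under $P$ with the factor $f_{h,l}(U)$ on $\{X\le x\}$. If $H(u)=\int_0^uf_{h,l}$, then $D_{P_{h,l}}=D\circ H^{-1}$ on $[0,1]$, and $|H(u)-u|\le\zeta u$. By Lemma A.2, all these laws belong to $\mathcal N_\eta(P)$ for large $n$.

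We have $\xi_m(P_{h,l})=\varphi-\int_0^1(1-H)^mdD$. Expand this around $H(u)=u$. By (A.2) and (B.1), the remainder is $O(\zeta^2D(1/m))=o(A_n)$. Thus, uniformly in $(h,l)$,

$$\xi_m(P_{h,l})=\vartheta_{h,l}+o(A_n),\qquad\vartheta_{h,l}=\xi_m(P)+hs_n+l\beta,\qquad\beta=\tau\int_0^1\bar g\chi.$$

Since $\bar g$ is nonincreasing, $\bar g(\delta/m)-\bar g(1-\delta)\le\int\bar g\chi\le B$. By (A.1) and Lemma B.1,

$$B-\bar g(\delta/m)\le mD(\delta/m)\le C\delta^{\gamma/2}B,$$

$$\bar g(1-\delta)\le m2^{1-m}\{D(1)-D(1-\delta)\}\le C\{D(1)-D(1-\delta)\}B.$$

Hence $(1-\omega(\delta))b_n\le\beta\le b_n$, where $\omega(\delta)$ does not depend on $n$ and tends to $0$ with $\delta$.

*Step 2: splitting the loss.* All the values $\xi_m(P_{h,l})$ lie in an interval of length $O(A_n)=o(1)$. Given $T$, put $R=R_{n,\eta}(T)$, and then replace $T$ by its projection on this interval. The loss under $P_{h,l}$ does not increase, and the truncation at 1 becomes inactive.

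Let $\overline T$ and $\underline T$ be the supremum and infimum of $T$ over $\mathcal B_k(Z)$. Put $T_0=(\overline T+\underline T)/2$ and $W=(\overline T-\underline T)/2$. For any real $\vartheta$, we have $\sup_{Z'}|T(Z')-\vartheta|=|T_0-\vartheta|+W$. Therefore

$$\mathbb E_{h,l}|T_0-\vartheta_{h,l}|+\mathbb E_{h,l}W\le R+o(A_n).\tag{B.2}$$

We bound the first term on average over $h$, and the second on average over $l$.

*Step 3: the sampling error.* We use the argument of Ziv and Zakai (1969). Fix $l$, $a>0$ and $h\in[-L,L-2a]$. Under $P_{h,l}$, the likelihood ratio of one observation for $P_{h+2a,l}$ has the form $1+\psi$. Here $\mathbb E\psi=0$, $\|\psi\|_\infty\to0$ and $n\mathbb E\psi^2\to4a^2$. So the log-likelihood ratio of the sample converges in law to a normal variable with mean $-2a^2$ and variance $4a^2$. It follows that

$$1-\mathrm{TV}(P^n_{h,l},P^n_{h+2a,l})\to2\{1-\Phi(a)\},$$

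where TV denotes the total variation distance.

Put $\tilde h=(T_0-\vartheta_{0,l})/s_n$. Then

$$\int_{-L}^L\mathbb P_{h,l}(|\tilde h-h|\ge a)\,dh\ge\int_{-L}^{L-2a}\big\{\mathbb P_{h,l}(\tilde h\ge h+a)+\mathbb P_{h+2a,l}(\tilde h<h+a)\big\}\,dh.$$

The last integrand is at least $1-\mathrm{TV}(P^n_{h,l},P^n_{h+2a,l})$. Integrating over $a\in\,]0,L[$ and using dominated convergence, we get

$$\frac1{2L}\int_{-L}^L\mathbb E_{h,l}|T_0-\vartheta_{h,l}|\,dh\ge(I_L-o(1))s_n,\qquad I_L=\int_0^L2\Big(1-\frac aL\Big)\{1-\Phi(a)\}\,da.\tag{B.3}$$

Note that $I_L\to\sqrt{2/\pi}$ as $L\to\infty$.

*Step 4: the contamination error.* We claim that, uniformly in $h$,

$$\frac1L\sum_{l=1}^L\mathbb E_{h,l}W\ge\beta-\frac{2R}L-o(A_n).\tag{B.4}$$

If $k$ is bounded, then $\beta=o(A_n)$ by (B.1), and the claim follows from $W\ge0$.

Let $k\to\infty$. The laws $P_{h,l}$ and $P_{h,l\pm1}$ are at total variation distance $(1-\delta)k/n$. So their samples can be coupled to differ in a binomial number of points with mean $(1-\delta)k$. This number exceeds $k$ with probability at most $1/(\delta^2k)\to0$.

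Put $t_l=\mathbb E_{h,l}T(Z)$. As the range of $T$ has length $O(A_n)$, the coupling gives

$$\mathbb E_{h,l}\overline T\ge t_{l+1}-o(A_n),\qquad\mathbb E_{h,l}\underline T\le t_{l-1}+o(A_n).$$

The sum over $l$ telescopes:

$$\frac1L\sum_{l=1}^L\mathbb E_{h,l}W\ge\frac{t_{L+1}+t_L-t_1-t_0}{2L}-o(A_n).$$

Since $|t_l-\vartheta_{h,l}|\le R+o(A_n)$, this proves (B.4).

Now average (B.2) over $h\in[-L,L]$ and $l=1,\dots,L$. By (B.3) and (B.4),

$$(1+2/L)R\ge I_Ls_n+(1-\omega(\delta))b_n-o(A_n).$$

Take the infimum over $T$ and divide by $A_n$. Let $n\to\infty$, and then $L\to\infty$ and $\delta\to0$. □

**Proof of Theorem 4.1(ii)** Recall that $\epsilon=k/N$. Inserting $V^{m-1}\le\hat F^{m-1}+(m-1)\epsilon V^{m-2}$ in (A.5) gives

$$|\xi^\circ_m(Z')-\hat\xi_m(Z)|\le m\epsilon(\varphi-\hat\xi_{m-1})+m(m-1)\epsilon^2\int_0^\varphi V^{m-2}dy,\tag{B.5}$$

where the last term is absent for $m=1$. This inequality holds for any law in $\mathcal P$, provided that $k<N$.

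By assumption $mw\to0$. On $E$, the last term of (B.5) is at most $Cmw\,b_n$, by (A.6) and (B.1). The bound in Theorem 2.2(ii) is at most $C(mw)^{\gamma/2}b_n$, by (A.1). Since $N\ge\nu/2$ on $E$, Lemmas B.1 and B.2 give

$$\mathbb E_Q\Big[\mathbb 1_E\Big|\frac\nu N(\varphi-\hat\xi_{m-1})-(\varphi-\xi_{m-1})\Big|\Big]\le C\sqrt{m/\nu}\;D(1/m).$$

Hence there are random variables $e_n\ge0$ with $\sup_Q\mathbb E_Qe_n\to0$ such that, on $E$,

$$\sup_{Z'\in\mathcal B_k(Z)}|\xi^*_m(Z')-\hat\xi_m(Z)|\le kB_Q/\nu+e_nb_n.\tag{B.6}$$

Adding the bound of Lemma B.2 and using Lemma B.1, we obtain

$$R_{n,\eta}(\xi^*_m)\le(1+C\eta+o(1))A_n+Ce^{-cr}.$$

By (A.1) and (B.1), $A_n$ is bounded below by a power of $n$. So $e^{-cr}=o(A_n)$. □

**Proof of Theorem 4.2** (i) Along a subsequence on which $m(k+1)/\nu\to0$, we have $\varrho_n\asymp A_n$, and Theorem 4.1(i) applies. It remains to treat subsequences on which $m(k+1)/\nu\ge a$ for some $a>0$. We use a two-point argument, as is usual under contamination (see Chen et al 2018).

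Put $u=(k+1)/(4\nu)$, so that $\varrho_n=O(D(u))$. In this part $F$, $S$ and $q_{1-u}$ refer to $P$. Obtain $Q$ from $P$ by applying the map $y\mapsto y+\eta(y-q_{1-u})_+$ to the output on $\{X\le x\}$. Then $D_Q=D+\eta\min\{D,D(u)\}$, so $Q\in\mathcal N_\eta(P)$. Restricting the following integral to $\{\kappa u<S\le u\}$ gives

$$d:=\xi_m(Q)-\xi_m(P)=\eta\int_{q_{1-u}}^{\varphi}(1-F^m)\,dy\ge\frac\eta2\,(1-e^{-\kappa a/4})D(u).$$

This also holds for $m=\infty$.

Let $Z$ be drawn from $P$, and let $Z'$ be its image under the map, so that $Z'$ is a sample from $Q$. The expected number of changed points is at most $(k+1)/4$. By Markov's inequality, $Z'\in\mathcal B_k(Z)$ with probability at least $3/4$. The errors of $T(Z')$ for the two targets add up to at least $d$. Hence $2R_{n,\eta}(T)\ge\frac34(1\wedge d)$, which proves (i).

(ii) For $m\le\nu$, Lemmas B.1 and B.2 give $\mathbb E_Q|\hat\xi_m-\xi_m|\le C\sqrt{m/\nu}\,D(1/m)$. For $m>\nu$, put $m_0=\lfloor\nu\rfloor$. By monotonicity in $m$,

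$$|\hat\xi_m-\xi_m|\le|\hat\xi_{m_0}-\xi_{m_0}|+2(\varphi-\xi_{m_0}),$$

and the right side has mean at most $CD(1/\nu)$. In both cases the mean is $O(\varrho_n)$.

Under each of the three alternatives in the statement, the bound in Theorem 2.2(iii) is also $O(\varrho_n)$. Finally, $e^{-cr}=o(\varrho_n)$, because $\varrho_n\ge\nu^{-1/2}D(1/\nu)$. □

**Proof of Theorem 4.3** In the counterexamples we take $X\equiv x$. Then $\nu=n$, and a law is specified by the distribution of $Y$.

(i) If $K_n=o(n)$, then (4.2) follows from Remark 2.2 and from (B.6) with $Q=P$.

Conversely, suppose that $K_n\ge2\varepsilon n$ along a subsequence, for some $\varepsilon>0$. Suppose also that $T_n$ absorbs $K_n$ outliers on $\mathcal P_{\rm reg}$. Let $P=\mathrm{Unif}[0,1]$ and $Q=(1-\varepsilon)P+\varepsilon\,\mathrm{Unif}[0,a]$, with $a>2(m+2)/\varepsilon$. Both laws belong to $\mathcal P_{\rm reg}$.

Their samples can be coupled to differ in at most $2\varepsilon n$ points, with probability tending to one. So (4.2) at $P$ gives $T_n\le1+m+o_p(1)$ under $Q$, along the subsequence. But (4.2) at $Q$ with $k=0$ gives $T_n\to\xi_m(Q)\ge\varepsilon a/2>m+2$ in probability. This is a contradiction.

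(ii) Let $K_n=O(\sqrt n)$, and define $T_n$ by (2.1) with $Y_{[K_n+1]}$ in place of $\hat c$. For $k\le K_n<N$ and $Z'\in\mathcal B_k(Z)$, Lemma A.1 gives $Y_{[2K_n+1]}\le Y'_{[K_n+1]}\le\varphi$. Therefore

$$|T_n(Z')-\xi^\circ_m(Z')|\le\frac{mK_n}{N-K_n}\,(\varphi-Y_{[2K_n+1]})=o_p(n^{-1/2}),$$

because $Y_{[2K_n+1]}\to\varphi$ in probability. Together with (B.5) and the consistency of $\hat\xi_{m-1}$, this gives (4.2) on $\mathcal P$.

Conversely, suppose that $K_n/\sqrt n\to\infty$ along an infinite set $\mathcal I$, and that $T_n$ absorbs $K_n$ outliers on $\mathcal P$. Put $k_n=K_n\wedge\lfloor n^{3/4}\rfloor$ and $\varphi_j=2-2^{-j}$. Start with $n_0=1$ and $P_0=\frac14\delta_0+\frac34\mathrm{Unif}[0,1]$, where $\delta_0$ is the unit mass at $0$. We construct increasing integers $n_j$ and laws

$$P_j=P_{j-1}+\varepsilon_j\big(\mathrm{Unif}[\varphi_{j-1},\varphi_j]-\delta_0\big),\qquad0<\varepsilon_j\le2^{-j-3}/n_{j-1},$$

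such that, under $P_j$,

$$\mathbb P\big(T_{n_j}\le\xi_m(P_j)-j/\sqrt{n_j}\big)\ge3/4.\tag{B.7}$$

Since $\sum_j\varepsilon_j\le1/8$, all these laws belong to $\mathcal P$.

Given $P_{j-1}$, put $B=m\{\varphi_{j-1}-\xi_{m-1}(P_{j-1})\}$. Let $P^\varepsilon$ be the candidate for $P_j$ with $\varepsilon_j=\varepsilon$. Its distribution function is that of $P_{j-1}$ minus $\varepsilon$ on $[0,\varphi_{j-1}]$, and it is linear on $[\varphi_{j-1},\varphi_j]$. Hence

$$\xi_m(P^\varepsilon)-\xi_m(P_{j-1})=\varepsilon(B+m2^{-j-1})+O(\varepsilon^2).$$

Choose $a\in\,]0,1[$ with $(1-a)(B+m2^{-j-1})>B+2a$, and take $\varepsilon=(1-a)k_n/n$. Along $\mathcal I$, samples from $P_{j-1}$ and $P^\varepsilon$ can be coupled to differ in at most $k_n$ points, with probability tending to one. For every law in $\mathcal P$ we have

$$|\hat\xi_m-\xi_m|\le m\varphi\sup_y|\hat F(y)-F(y)|=O_p(n^{-1/2}).\tag{B.8}$$

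So (4.2) at $P_{j-1}$ implies that, under $P^\varepsilon$ and with probability tending to one along $\mathcal I$,

$$T_n\le\xi_m(P_{j-1})+(B+a)k_n/n\le\xi_m(P^\varepsilon)-ak_n/n.$$

A sufficiently large $n_j\in\mathcal I$ now gives both (B.7) and the bound on $\varepsilon_j$.

The laws $P_j$ converge in total variation to a law $P_\infty\in\mathcal P$ with support $[0,2]$. Mass is only moved upward, so $\xi_m(P_\infty)\ge\xi_m(P_j)$. Also $n_j\mathrm{TV}(P_j,P_\infty)\le1/8$. By (B.7), under $P_\infty$,

$$\mathbb P\big(T_{n_j}\le\xi_m(P_\infty)-j/\sqrt{n_j}\big)\ge1/2\quad\text{for all }j.$$

But (4.2) with $k=0$ and (B.8) give $T_n-\xi_m(P_\infty)=O_p(n^{-1/2})$. This is a contradiction. □

## References

[1] Aragon, Y., A. Daouia and C. Thomas-Agnan (2005), Nonparametric frontier estimation: a conditional quantile-based approach, *Econometric Theory*, 21, 358–389.

[2] Bartl, D. and S. Eckstein (2024), Optimal nonparametric estimation of the expected shortfall risk, arXiv:2405.00357.

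[3] Bhattacharya, S., M. Kallitsis and S. Stoev (2019), Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data, *Electronic Journal of Statistics*, 13, 1872–1925.

[4] Bingham, N.H., C.M. Goldie and J.L. Teugels (1987), *Regular Variation*, Cambridge University Press.

[5] Cazals, C., J.-P. Florens and L. Simar (2002), Nonparametric frontier estimation: a robust approach, *Journal of Econometrics*, 106, 1–25.

[6] Chen, M., C. Gao and Z. Ren (2018), Robust covariance and scatter matrix estimation under Huber's contamination model, *Annals of Statistics*, 46, 1932–1960.

[7] Daouia, A., J.-P. Florens and L. Simar (2010), Frontier estimation and extreme value theory, *Bernoulli*, 16, 1039–1063.

[8] Daouia, A., J.-P. Florens and L. Simar (2012), Regularization of nonparametric frontier estimators, *Journal of Econometrics*, 168, 285–299.

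[9] Daouia, A., J.-P. Florens and L. Simar (2021), Robustified expected maximum production frontiers, *Econometric Theory*, 37(2).

[10] Daouia, A. and I. Gijbels (2011), Robustness and inference in nonparametric partial frontier modeling, *Journal of Econometrics*, 161, 147–165.

[11] Daouia, A., I. Gijbels and G. Stupfler (2019), Extremiles: a new perspective on asymmetric least squares, *Journal of the American Statistical Association*, 114, 1366–1381.

[12] Daouia, A. and A. Ruiz-Gazen (2006), Robust nonparametric frontier estimators: qualitative robustness and influence function, *Statistica Sinica*, 16, 1233–1253.

[13] Davies, P.L. and U. Gather (2005), Breakdown and groups, *Annals of Statistics*, 33, 977–1035.

[14] Dekkers, A.L.M. and L. de Haan (1989), On the estimation of the extreme-value index and large quantile estimation, *Annals of Statistics*, 17, 1795–1832.

[15] Deprins, D., L. Simar and H. Tulkens (1984), Measuring labor inefficiency in post offices, in *The Performance of Public Enterprises*, North-Holland, 243–267.

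[16] Donoho, D.L. and P.J. Huber (1983), The notion of breakdown point, in *A Festschrift for Erich L. Lehmann*, Wadsworth, 157–184.

[17] Gervini, D. and V.J. Yohai (2002), A class of robust and fully efficient regression estimators, *Annals of Statistics*, 30, 583–616.

[18] Goldstein, L. (2010), Bounds on the constant in the mean central limit theorem, *Annals of Probability*, 38, 1672–1689.

[19] Jain, A., A. Orlitsky and V. Ravindrakumar (2022), Robust estimation algorithms don't need to know the corruption level, arXiv preprint.

[20] Lepski, O.V. (1990), On a problem of adaptive estimation in Gaussian white noise, *Theory of Probability and its Applications*, 35, 454–466.

[21] Liu, X., T.T. Yang and Y. Zhang (2017), Quasi-Bayesian inference for production frontiers, arXiv:1709.08846.

[22] Lugosi, G. and S. Mendelson (2021), Robust multivariate mean estimation: the optimality of trimmed mean, *Annals of Statistics*, 49, 393–410.

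[23] Oliveira, R.I., P. Orenstein and Z.F. Rico (2025), Finite-sample properties of the trimmed mean, arXiv:2501.03694.

[24] Pickands, J. (1975), Statistical inference using extreme order statistics, *Annals of Statistics*, 3, 119–131.

[25] Rieder, H. (1994), *Robust Asymptotic Statistics*, Springer.

[26] Ziv, J. and M. Zakai (1969), Some lower bounds on signal parameter estimation, *IEEE Transactions on Information Theory*, 15, 386–391.
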